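# Finite-state estimation of the mode of a multivariate density

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Estimation of the mode, recursive estimation, finite memory, exact minimax constant, Markov chain tree theorem.
*AMS* 2020 *subject classifications:* Primary 62G05; secondary 62C20, 60J10.

## ABSTRACT

A time-invariant machine with $S$ states reads an unlimited independent sample from a density $f$ on $[0,1]^d$, Hölder continuous of order $\beta\le 1$, and reports a point $Z_n$. We show that the minimax value of the limiting shortfall $1-Ef(Z_n)/\max f$ is of order $(\log S/S)^{\beta/(d+\beta)}$. When the Hölder condition is taken in the maximum norm, we find the exact asymptotic constant in every dimension, and a deterministic machine that attains it.

## 1. INTRODUCTION

Let $X_1,X_2,\ldots$ be independent random vectors with an unknown density $f$. We ask how close to the maximum of $f$ a recursive estimate of the mode can come when its memory is finite.

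Since Parzen (1962), the accuracy of mode estimates has usually been studied as a function of the sample size. Tsybakov (1990) obtained optimal rates by a gradient recursion, Abraham, Biau and Cadre (2003) studied a search restricted to the data points, and Arias-Castro, Qiao and Zheng (2021) reached minimax rates in linear time.

Our starting point is the recursive estimate of Devroye (1979), for which $f(Z_n)\to\max f$ almost surely for every Lipschitz density, however many modes it has. That estimate stores only a current point, a challenger and two running sums. These are real numbers, however, and the block lengths, bandwidths and thresholds are read from a clock. Here we count everything that is stored.

An *$S$-state machine* has at time $n$ a state $T_n\in\{1,\ldots,S\}$. The law of $T_0$ is fixed. If $T_{n-1}=s$ and $X_n=x$, then $T_n=s'$ with probability $q(s,s'\mid x)$, where $q$ is measurable and does not depend on $n$. The estimate $Z_n$ is drawn from a law on $I=[0,1]^d$ that depends only on $T_n$. The machine is *deterministic* if all these laws are degenerate.

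Fix $0<\beta\le1$ and $L>0$, and let $\mathscr F$ be the class of densities on $I$ with

$$|f(x)-f(y)|\le L\|x-y\|^\beta,\qquad x,y\in I. \tag{1}$$

Until Section 3, $\|\cdot\|$ is the maximum norm. Write $M_f=\max f$, so that $M_f\ge1$, and put

$$R(S)=\inf\ \sup_{f\in\mathscr F}\ \limsup_{n\to\infty}\Big\{1-\frac{Ef(Z_n)}{M_f}\Big\}, \tag{2}$$

where the infimum is over all $S$-state machines.

If a clock is supplied free of charge, the only real cost is that of storing the answer. This follows from the method of runs of Cover (1969).

Property 1. *If the transition and output rules may depend on $n$, then the right side of* (2) *lies between $c_1S^{-\beta/d}$ and $c_2S^{-\beta/d}$ for all $S\ge2$, where $c_1,c_2>0$ depend only on $d,\beta,L$.*

Machines without a clock were studied by Hellman and Cover (1970), who found the least error probability for two simple hypotheses. Yakowitz (1974) treated several hypotheses. Leighton and Rivest (1986) used the Markov chain tree theorem to show that the best mean square error for a Bernoulli parameter is of order $1/S$. For testing uniformity on $N$ letters at distance $\varepsilon$, Berg, Ordentlich and Shayevitz (2022) bounded the number of states below by a multiple of $N+1/\varepsilon$ and above by a multiple of $(N\log N)/\varepsilon$. Their survey (2024) gives further references.

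We know of no published treatment of (2). To have $R(S)\le\varepsilon$, Property 1 requires about $\varepsilon^{-d/\beta}$ states, and the Hellman–Cover bound requires about $1/\varepsilon$. In Section 2 we show that the true requirement is the product of these two numbers and $\log(1/\varepsilon)$, and we find the constant. Other norms are considered in Section 3. All proofs are in Section 4.

## 2. FINITE-STATE ESTIMATION OF THE MODE

Suppose that we place small cubes of equal volume on a grid and wait for a run of $k$ observations in one of them. A cube is then selected with probability roughly proportional to $f^k$. This works least well when the mode is far from the grid. We therefore divide the run into legs, each on a different shift of the grid, and remember only the current leg.

Let $\Lambda=\mathbb Z^d$, let $a=\frac12$ be the largest distance from a point of $\mathbb R^d$ to $\Lambda$, and let $v=2^d$ be the volume of the unit ball. Put

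$$\rho=\Big(\frac{d\log S}{\beta vLS}\Big)^{1/(d+\beta)}. \tag{3}$$

Take $h>0$ and an integer $m\ge1$. With $J=m^d$, let $u_1,\ldots,u_J$ represent the cosets of $\Lambda$ in $m^{-1}\Lambda$. For $l\le J$, let $Y_l$ consist of the points of $h(\Lambda+u_l)$ at distance at most $ah$ from $I$. Put $Y_{J+1}=Y_1\cup\cdots\cup Y_J$. We say that $w\in Y_{l+1}$ *follows* $y\in Y_l$ if

$$\|w-y\|\le 2ah\quad(l<J),\qquad\quad \|w-y\|\le 2aJh\quad(l=J). \tag{4}$$

For $y\in Y_{J+1}$, let $y'$ be obtained by truncating the coordinates of $y$ to $[0,1]$. Choose disjoint cubes $B_y\subset I$ of equal positive volume, so that every point of $B_y$ is within $h^2$ of $y'$. The lengths of the legs are $k_1=\cdots=k_J=k$ and $k_{J+1}=k'$, where

$$k'=\big\lceil h^{-\beta}\sqrt{\log S}\,\big\rceil,\qquad k=\Big\lfloor\frac{S-1}{|Y_{J+1}|}\Big\rfloor-k'. \tag{5}$$

The machine starts in an idle state. Its other states are the triples $(l,y,r)$ with $1\le l\le J+1$, $y\in Y_l$ and $1\le r\le k_l$. This makes $1+(k+k')|Y_{J+1}|\le S$ states in all. The transitions are

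$$
\begin{aligned}
\text{idle}&\to(1,y,1) &&\text{if } y\in Y_1 \text{ and } X_n\in B_y,\\
(l,y,r)&\to(l,y,r+1) &&\text{if } r<k_l \text{ and } X_n\in B_y,\\
(l,y,k_l)&\to(l+1,w,1) &&\text{if } l\le J,\ w \text{ follows } y \text{ and } X_n\in B_w.
\end{aligned} \tag{6}
$$

The states $(J+1,y,k')$ are absorbing. In every other case the machine returns to the idle state. In state $(l,y,r)$ the estimate $Z_n$ is the centre of $B_y$, and in the idle state it is any fixed point.

THEOREM 1. *If $0<\beta\le1$, $L>0$ and the norm in* (1) *is the maximum norm, then, as $S\to\infty$,*

$$R(S)\sim L\rho^\beta=L^{d/(d+\beta)}\Big(\frac{d\log S}{2^d\beta S}\Big)^{\beta/(d+\beta)}. \tag{7}$$

*The deterministic machine* (4)–(6) *attains* (7) *if $h=2\rho$ and $m\to\infty$ slowly enough.*

*Remarks.* (1) For Lipschitz densities, the least $S$ with $R(S)\le\varepsilon$ is asymptotic to

$$d(d+1)(L/2)^d\,\varepsilon^{-d-1}\log(1/\varepsilon).$$

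The memory in bits, $\log_2S$, is thus determined up to an additive $o(1)$.

(2) Since $1\le M_f\le1+L$, the minimax value of the absolute shortfall $M_f-Ef(Z_n)$ has the same order as (7).

(3) The lower bound uses only densities with one peak on a flat background, and it covers randomized machines. To first order, therefore, multimodality costs nothing and randomization gains nothing.

(4) With a single grid and the best $h$, our calculation guarantees the same accuracy only with $(1+\beta/d)^{d/\beta}$ times as many states. The averaging over shifted grids recalls the histograms of Scott (1985). Here the grids are visited one after another, and the short last leg makes up for forgetting the earlier ones.

(5) As in Hellman and Cover (1970), the sample size is unlimited. The expected time to absorption in (6) is at least exponential in $k$, and we make no claim about moderate $n$.

## 3. A GENERALIZATION

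Now let $\|\cdot\|$ be any *monotone* norm, that is, one for which $\|x\|\le\|y\|$ whenever $|x_i|\le|y_i|$ for all $i$. All $\ell_p$ norms are monotone. Let $v$ be the volume of the unit ball, and define $\mathscr F$, $R(S)$ and $\rho$ by (1)–(3).

Let $\Lambda$ be any lattice whose fundamental cell has unit volume, and put $a=\max_x\operatorname{dist}(x,\Lambda)$. Let $G$ be the mean over a fundamental cell of

$$g(x)=\operatorname{dist}(x,\Lambda)^\beta .$$

This is the distortion of $\Lambda$ as a quantizer (see Graf and Luschgy 2000). Its ratio to the distortion of a ball of unit volume is

$$\gamma=\frac{d+\beta}{d}\,v^{\beta/d}\,G. \tag{8}$$

THEOREM 2. *If $0<\beta\le1$, $L>0$ and the norm is monotone, then for every such lattice*

$$1\le\liminf_{S\to\infty}\frac{R(S)}{L\rho^\beta}\le\limsup_{S\to\infty}\frac{R(S)}{L\rho^\beta}\le\gamma^{d/(d+\beta)}. \tag{9}$$

*The upper bound holds for the deterministic machine* (4)–(6) *if $h=v^{1/d}\gamma^{-1/(d+\beta)}\rho$ and $m\to\infty$ slowly enough.*

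*Examples.* (1) If the translates of a ball by $\Lambda$ tile $\mathbb R^d$, then $G$ is the integral of $\|x\|^\beta$ over that ball, and $\gamma=1$. This covers the maximum norm with $\Lambda=\mathbb Z^d$, so Theorem 1 is a special case of Theorem 2. It also covers the $\ell_1$ norm in the plane.

(2) For the Euclidean norm with $d=2$ and $\beta=1$, the hexagonal lattice has $G=12^{-3/4}(\frac43+\log3)$. The right side of (9) is then less than $1.002$.

*Remark.* For the Euclidean norm with $d\ge2$, Theorem 2 gives the order of $R(S)$ but leaves the exact constant open.

## 4. PROOFS

Both lower bounds use the following densities, familiar from estimation in the uniform norm (Korostelev and Nussbaum 1999). For $\sigma>0$ put

$$\psi(x)=L(\sigma^\beta-\|x\|^\beta)_+,\qquad t=L\sigma^\beta .$$

For $z\in I$, let $f_z$ be the density on $I$ proportional to $1+\psi(x-z)$. The function $\psi$ satisfies (1) and the normalizing integral is at least 1, so $f_z\in\mathscr F$. Also,

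$$1-\frac{f_z(x)}{\max f_z}=\frac t{1+t}\qquad\text{if }\|x-z\|\ge\sigma. \tag{10}$$

*Proof of Property 1.* Divide $I$ into $N=m^d$ equal cubes, where $m=\lfloor(S/2)^{1/d}\rfloor$. Let their probabilities be $p_j$, with maximum $p$. Use the clock to assign successive blocks of $k$ observations to the cubes in cyclic order. A block succeeds if all its observations fall in its cube. The machine reports the centre of the cube with the latest success. It stores the index of that cube and one bit for the current block, so it uses $2N\le S$ states.

Let $p_j<p$. If the latest success is the $(i+1)$th most recent completed block of cube $j$, then at least $i$ later blocks of a most probable cube have failed. Hence the upper limit of the probability of reporting cube $j$ is at most

$$\sum_{i\ge0}p_j^k(1-p^k)^i=(p_j/p)^k.$$

The shortfall at the centre of any cube $j$ is at most $2Lm^{-\beta}+1-p_j/p$. Since $(1-x)x^k\le1/k$ on $[0,1]$, the risk is at most $2Lm^{-\beta}+N/k$. Taking $k\ge Nm^\beta$ gives the upper bound.

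For the lower bound, use $m=\lceil(2S)^{1/d}\rceil$, let $z$ range over the $N\ge2S$ centres, and put $\sigma=1/(2m)$. At a given time, the law of $Z_n$ under every density is a mixture of the same $S$ laws. Therefore

$$\sum_zP_{f_z}\{\|Z_n-z\|<\sigma\}\le S\le N/2.$$

For some $z$, the corresponding term is at most $\frac12$ for infinitely many $n$. Now apply (10). Q.E.D.

For a time-invariant machine, $T_n$ is a finite homogeneous Markov chain. The Cesàro limit of its laws therefore exists, and we call it the *limit law*.

We need two classical facts. Give a weight $w_e\ge0$ to every ordered pair $e=(s,s')$ of distinct states. A *tree with root $o$* has one edge leaving each state other than $o$, none leaving $o$, and no cycle. Let $\tau_o(w)$ be the sum, over these trees, of the product of the edge weights.

(a) If the $w_e$ are the off-diagonal transition probabilities of an irreducible chain, then its stationary probability at $o$ is proportional to $\tau_o(w)$ (the Markov chain tree theorem; see Leighton and Rivest 1986).

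(b) Form the matrix with off-diagonal entries $-w_{(s,s')}$ and zero row sums. If $\Delta_o(w)$ is obtained by deleting row and column $o$, then $\tau_o(w)=\det\Delta_o(w)$ (Tutte 1948).

The next proof also compares a chain with its symmetrization and uses the identity of Foster (1949) for effective resistances. Related comparisons appear in Tetali (1994) and in Gaudillière and Landim (2014). We prove what is needed.

LEMMA 1. *Let $P$ be a probability measure on $I$, and let $\phi_1,\ldots,\phi_N$ be measurable functions with values in $[0,t]$. Let $P_j$ have density proportional to $1+\phi_j$ with respect to $P$. If $\pi$ and $\pi_j$ are the limit laws of an $S$-state machine under $P$ and $P_j$, then there are numbers $\kappa_j\ge1$ with $\pi_j\le\kappa_j\pi$ and*

$$\sum_{j=1}^N\log\kappa_j\le(S-1)\Big(1+\frac t2\Big)\sup_x\sum_{j=1}^N\phi_j(x). \tag{11}$$

*Proof.* The case $S=1$ is trivial, so let $S\ge2$. We first reduce to the case $q>0$. Let $\alpha$ be the initial law, put $\alpha_\eta=(1-\eta)\alpha+\eta/S$, and replace $q(s,s'\mid x)$ by $(1-\eta)q(s,s'\mid x)+\eta\alpha_\eta(s')$. If $Q$ is the original transition matrix under one of our measures, the new stationary law is

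$$\eta\,\alpha_\eta\sum_{n\ge0}(1-\eta)^nQ^n.$$

As $\eta\downarrow0$, this tends to the original limit law, because Cesàro convergence implies Abel convergence. Numbers $\kappa_j\ge1$ that satisfy (11) are bounded, so the conclusion passes to the limit along a subsequence.

Assume then that $q>0$. For $e=(s,s')$ define

$$\mu_e(dx)=\pi(s)\,q(s,s'\mid x)\,P(dx),\qquad c_e=\mu_e(I)>0.$$

Let $\phi$ be any measurable function with values in $[0,t]$, and put $b_e=\int\phi\,d\mu_e$. Under the law proportional to $(1+\phi)P$, the transition probability along $e$ is

$$\frac{c_e+b_e}{\pi(s)\int(1+\phi)\,dP}.$$

By (a), the stationary probability $\pi_\phi(o)$ is proportional to $\pi(o)\tau_o(c+b)$. The case $\phi=0$ shows that $\tau=\tau_o(c)$ does not depend on $o$. With $\xi(o)=\log\{\tau_o(c+b)/\tau\}$ we thus have

$$\frac{\pi_\phi(o)}{\pi(o)}=\frac{\exp\xi(o)}{\sum_s\pi(s)\exp\xi(s)},$$

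and Jensen's inequality gives

$$\log\max_o\frac{\pi_\phi(o)}{\pi(o)}\le\max_o\xi(o)-\sum_o\pi(o)\xi(o). \tag{12}$$

We now bound $\xi(o)$ from above. For $e=(s,s')$, let $\delta_e$ be the difference of the $s$th and $s'$th unit vectors, with coordinate $o$ deleted. By stationarity, the total $c$-weight entering each state equals the total leaving it. Consequently

$$\Delta_o(c)=U+W,\qquad U=\tfrac12\sum_ec_e\delta_e\delta_e^{\mathsf T},$$

where $U$ is positive definite and $W$ is skew-symmetric. Adding $b_e$ to the reverse of $e$ as well as to $e$ can only increase $\tau_o$. By (b),

$$\tau_o(c+b)\le\det(U+W+B),\qquad B=\sum_eb_e\delta_e\delta_e^{\mathsf T}.$$

For $0\le\lambda\le1$, let $A_\lambda=U+W+\lambda B$. Since $y^{\mathsf T}A_\lambda y\ge y^{\mathsf T}Uy$, the matrix $A_\lambda$ is invertible, and its determinant is positive by continuity. For $y=A_\lambda^{-1}\delta_e$ the same inequality reads $\delta_e^{\mathsf T}y\ge y^{\mathsf T}Uy$. Hence

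$$\delta_e^{\mathsf T}A_\lambda^{-1}\delta_e\le\max_y\{2\delta_e^{\mathsf T}y-y^{\mathsf T}Uy\}=\delta_e^{\mathsf T}U^{-1}\delta_e=:r_e.$$

If we extend $y$ by $y_o=0$, the expression in braces involves only differences of coordinates. The constraint $y_o=0$ is therefore immaterial, and $r_e$ does not depend on $o$. Now

$$\frac{d}{d\lambda}\log\det A_\lambda=\sum_eb_e\,\delta_e^{\mathsf T}A_\lambda^{-1}\delta_e\le\sum_eb_er_e.$$

Integrating over $\lambda$ and putting $\mu=\sum_er_e\mu_e$, we obtain

$$\xi(o)\le\int\phi\,d\mu,\qquad \mu(I)=\sum_ec_er_e=2\operatorname{tr}(U^{-1}U)=2(S-1). \tag{13}$$

To bound $\xi(o)$ from below, draw a tree with root $o$ with probability $\tau^{-1}\prod c_e$, the product being over its edges. Let $\omega_e(o)$ be the probability that the tree contains $e$. The measure $\nu_o=\sum_e\omega_e(o)\mu_e/c_e$ has mass $S-1$. Two applications of Jensen's inequality give

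$$
\begin{aligned}
\xi(o)&=\log E\prod_{e\in\text{tree}}\Big(1+\frac{b_e}{c_e}\Big)\\
&\ge\sum_e\omega_e(o)\log\Big(1+\frac{b_e}{c_e}\Big)\ge\int\log(1+\phi)\,d\nu_o.
\end{aligned} \tag{14}
$$

The measures $\mu$ and $\nu_o$ do not depend on $\phi$. Comparing (13) and (14) when $\phi$ is a vanishingly small multiple of an indicator shows that $\nu_o\le\mu$. Thus $\nu=\sum_o\pi(o)\nu_o$ has mass $S-1$ and satisfies $\nu\le\mu$.

Since $\log(1+\phi)\ge(1-t/2)\phi$, the left side of (12) is at most

$$\int\phi\;d\Big(\mu-\nu+\frac t2\nu\Big).$$

The measure here is nonnegative and has mass $(S-1)(1+t/2)$. Take $\phi=\phi_j$ and sum over $j$. Q.E.D.

LEMMA 2. *Let $H$ map a finite set $A$ into $[0,\infty]$, with $\min H<\infty$. If $P\{V=i\}$ is proportional to $\exp\{-H(i)\}$, then*

$$EH(V)\le\min H+\log|A|.$$

*Proof.* We have $H(i)-\min H\le-\log P\{V=i\}$, and the entropy of $V$ is at most $\log|A|$. Q.E.D.

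*Proof of Theorems 1 and 2.* By Example 1 it suffices to prove Theorem 2.

We begin with the lower bound. Fix $0<\theta<1$, and take $\sigma=\theta\rho$ in the definition of $\psi$. By (3),

$$S\int_{\mathbb R^d}\psi=\frac{\beta}{d+\beta}\,SLv\sigma^{d+\beta}=\theta^{d+\beta}\frac{d}{d+\beta}\log S. \tag{15}$$

Consider any $S$-state machine. Let $Z$ be its output when the state is drawn from the limit law. Write $P_0$ for probability when the data are uniform on $I$, and $P_z$ when they have density $f_z$.

Let $z_1,\ldots,z_N$ be the centres of a partition of $I$ into $N$ equal cubes. Apply Lemma 1 to the uniform law and $\phi_j=\psi(\cdot-z_j)$. The output depends only on the state, so

$$P_{z_j}\{\|Z-z_j\|<\sigma\}\le\kappa_jP_0\{\|Z-z_j\|<\sigma\}.$$

A minimum is at most a geometric mean, which is at most an arithmetic mean. Therefore

$$
\begin{aligned}
\min_jP_{z_j}\{\|Z-z_j\|<\sigma\}
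&\le\Big(\prod_j\kappa_j\Big)^{1/N}\frac1N\sum_jP_0\{\|Z-z_j\|<\sigma\}\\
&\le\exp\Big\{S\Big(1+\frac t2\Big)\sup_x\frac1N\sum_j\psi(x-z_j)\Big\}\ \sup_x\frac{\#\{j:\|x-z_j\|<\sigma\}}N .
\end{aligned}
$$

If the cubes have diameter $\eta$, the two suprema are at most $\int\sup_{\|w\|\le\eta}\psi(x+w)\,dx$ and $v(\sigma+\eta)^d$, respectively. Letting $N\to\infty$ with $S$ fixed gives

$$\inf_zP_z\{\|Z-z\|<\sigma\}\le v\sigma^d\exp\Big\{S\Big(1+\frac t2\Big)\int\psi\Big\}. \tag{16}$$

The right side does not depend on the machine. As $S\to\infty$ we have $t\to0$ and $\sigma^d=S^{-d/(d+\beta)+o(1)}$, so by (15) it tends to 0. The upper limit in (2) is at least the Cesàro limit. Hence (10) and (16) give

$$R(S)\ge(1-o(1))\,\theta^\beta L\rho^\beta.$$

Letting $\theta\uparrow1$ proves the first inequality of (9).

For the upper bound, fix $m$ and take $h$ as in Theorem 2. All error terms below are uniform over $f\in\mathscr F$. We have $|Y_l|\sim h^{-d}$ for $l\le J$, and $Sh^d$ is a constant multiple of $h^{-\beta}\log S$. By (5),

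$$Jk\sim Sh^d,\qquad k'=o(k),\qquad 1/k'=o(h^\beta). \tag{17}$$

Call $(y_1,\ldots,y_{J+1})\in Y_1\times\cdots\times Y_{J+1}$ a *route* if each point follows its predecessor. All these points lie in $(h/m)\Lambda$. By (4), each has at most $D$ followers, where $D$ does not depend on $S$. There are thus at most $|Y_1|D^J$ routes, and

$$\log(|Y_1|D^J)\sim\frac d{d+\beta}\log S. \tag{18}$$

Let $p_y$ be the mean of $f$ over $B_y$. Define

$$\ell(y)=\log(M_f/p_y)\in[0,\infty],\qquad H(y_1,\ldots,y_{J+1})=\sum_{l=1}^{J+1}k_l\,\ell(y_l).$$

We first exhibit a route with small $H$. Let $z$ be a mode of $f$, and let $y_l^*$ be a point of $h(\Lambda+u_l)$ nearest to $z$. Then $\|y_l^*-z\|\le ah$, so $(y_1^*,\ldots,y_J^*,y_J^*)$ is a route. The norm is monotone, so truncating coordinates does not increase the distance to $z$. By (1),

$$p_{y_l^*}\ge M_f-Lh^\beta g(z/h-u_l)-Lh^{2\beta}.$$

Since $M_f\ge1$, it follows that $\ell(y_l^*)\le Lh^\beta g(z/h-u_l)+O(h^{2\beta})$.

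The function $\bar g(x)=J^{-1}\sum_lg(x-u_l)$ has mean $G$, is periodic with respect to $m^{-1}\Lambda$, and satisfies $|\bar g(x)-\bar g(y)|\le\|x-y\|^\beta$. Every point is therefore within $a/m$ of a point where $\bar g\le G$, and so $\bar g\le G+(a/m)^\beta$ everywhere. Using $k'=o(k)$, we get

$$\frac{\min H}{Jk}\le Lh^\beta\{G+(a/m)^\beta+o(1)\}. \tag{19}$$

A *trial* begins in the idle state and ends at the next return to it or at absorption. Successive trials are independent and identically distributed. The cubes $B_y$ are disjoint and have equal volume, so the probability that a trial ends in absorption along a given route is

$$\prod_{l=1}^{J+1}P\{X_1\in B_{y_l}\}^{k_l}=C\exp\{-H(y_1,\ldots,y_{J+1})\},$$

where $C>0$ does not depend on the route. For large $S$, (19) shows that $\min H<\infty$. The machine is then absorbed almost surely, and its successful route $V=(V_1,\ldots,V_{J+1})$ has law proportional to $\exp(-H)$. Lemma 2 and (17)–(19) give

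$$\frac{EH(V)}{Jk}\le Lh^\beta\{G+(a/m)^\beta\}+\frac{d\log S}{(d+\beta)Sh^d}+o(h^\beta). \tag{20}$$

It remains to compare the last point of the route with the earlier ones. Given $V_1,\ldots,V_J$, the point $V_{J+1}$ has law proportional to $\exp(-k'\ell)$ on the followers of $V_J$. By (4), these followers include all of $V_1,\ldots,V_J$. A second application of Lemma 2 gives

$$E\ell(V_{J+1})\le E\min_{l\le J}\ell(V_l)+\frac{\log D}{k'}\le\frac{EH(V)}{Jk}+o(h^\beta). \tag{21}$$

At the centre of $B_y$ the shortfall is at most $1-p_y/M_f+2Lh^{2\beta}\le\ell(y)+2Lh^{2\beta}$. By (20) and (21),

$$\lim_{n\to\infty}\Big\{1-\frac{Ef(Z_n)}{M_f}\Big\}\le LGh^\beta+\frac{d\log S}{(d+\beta)Sh^d}+L(ah/m)^\beta+o(h^\beta).$$

By (3), (8) and the choice of $h$, the first two terms on the right equal

$$\frac d{d+\beta}\,\gamma^{d/(d+\beta)}L\rho^\beta\qquad\text{and}\qquad\frac\beta{d+\beta}\,\gamma^{d/(d+\beta)}L\rho^\beta .$$

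Their sum is $\gamma^{d/(d+\beta)}L\rho^\beta$. The ratio $h/\rho$ is constant, so letting first $S\to\infty$ and then $m\to\infty$ proves the last inequality of (9). By a diagonal argument, the same bound holds when $m$ increases slowly enough with $S$. Q.E.D.

## RÉSUMÉ

Un automate à $S$ états, invariant dans le temps, lit un échantillon illimité d'une densité höldérienne $f$ d'ordre $\beta\le1$ sur $[0,1]^d$ et propose un point $Z_n$. On montre que la valeur minimax de l'écart limite $1-Ef(Z_n)/\max f$ est d'ordre $(\log S/S)^{\beta/(d+\beta)}$. Pour la norme du maximum, on obtient la constante asymptotique exacte en toute dimension, ainsi qu'un automate déterministe qui l'atteint.
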